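\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\val}{\operatorname{val}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Optimal Approximation in Linearly Many Queries for\\
Non-Monotone Submodular Maximization over Any Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for non-monotone submodular maximization pay for better
approximation ratios with more queries to the objective. Under a cardinality
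constraint $k$, Tukan, Mualem and Feldman obtained the ratio $0.385$ with
$O(n+k^2)$ queries. The best ratio known today is $\chi-\eps$, where
$\chi>0.4641$ is the exact approximation threshold for matroid constraints,
but the published algorithm attaining it makes $O_\eps(n^5\log^2 n)$ queries.
We attain the ratio $\chi-\eps$ with
$O(n\eps^{-4}\log^4(1/\eps))+O_\eps(k)$ queries in expectation, for a
cardinality constraint and, more generally, for every matroid of rank $k$.
The number of queries is therefore linear in $n$, and all super-polynomial
dependence on $1/\eps$ is confined to a term that does not involve $n$.
\end{abstract}

\section{Introduction}

Choosing a few representative items from a large collection is a basic task in
data summarization and recommendation. The quality of a selection usually
exhibits diminishing returns: an item is worth less once similar items have
been chosen. Formally, a function $f\colon 2^{\cN}\to\mathbb{R}$ on a ground
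set of size $n$ is \emph{submodular} if
$f(A\cup\{u\})-f(A)\ge f(B\cup\{u\})-f(B)$ whenever $A\subseteq B$ and
$u\notin B$. We want to maximize a non-negative submodular function over the
sets of size at most $k$ or, more generally, over the independent sets of a
matroid of rank $k$. The cost of an algorithm is the number of queries it makes
to $f$.

For monotone functions the best possible ratio is $1-1/e$~\cite{NW78,NWF78}.
Under a cardinality constraint it can be approached with $O_\eps(n)$
queries~\cite{BFS17,LFKK22,MBKVK15}, and Terao~\cite{Terao26} recently gave a
nearly linear algorithm for matroids.

Objectives that penalize redundancy are often not monotone, and here progress
was slower. The ratio $1/e$~\cite{FNS11} was improved to $0.385$ and $0.401$ by
Buchbinder and Feldman~\cite{BF19,BF24}, to $4/9$ by Aggarwal and
Lu~\cite{AL26}, and to $2\sqrt3-3>0.4641$ by Aggarwal and Du~\cite{AD26}. Chen,
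Gao, Lin, Sun and Zhang~\cite{CGLSZ26} then identified a constant
$\chi\ge2\sqrt3-3$ such that $\chi-\eps$ is achievable for every matroid, while
$\chi+\eps$ requires exponentially many queries already for partition matroids.
The ratio $\chi-\eps$ is also the best known for a cardinality constraint, for
which ratios above $0.47044$ are impossible with polynomially many
queries~\cite{AL26} (see also~\cite{FK26}).

The algorithm of~\cite{CGLSZ26} makes $O_\eps(n^5\log^2n)$ queries, even for a
cardinality constraint, and the published fast algorithms have much weaker
ratios. For a cardinality constraint, one can get $1/e-\eps$ with $O_\eps(n)$
queries~\cite{BFS17} and $0.385-\eps$ with $O(nk/\eps)$ queries~\cite{CNPK24}.
Tukan, Mualem and Feldman~\cite{TMF24} get $0.385$ with $O(n+k^2)$ queries, and
ask whether this ratio is possible at linear cost. For matroids, Balkanski et
al.~\cite{BDKP24} get a small constant ratio with two queries per element.

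\subsection{Our contribution}

We give a $(\chi-\eps)$-approximation algorithm for an arbitrary matroid of rank
$k$ whose expected number of queries is
\[
  O\bigl(n\,\eps^{-4}\log^4(1/\eps)\bigr)+O_\eps(k)
\]
(Theorem~\ref{thm:main}). This strengthens the main theorem of~\cite{TMF24} in
four ways. The constraint may be any matroid, the ratio rises from $0.385$ to
$\chi-\eps$, the term $k^2$ becomes $k$, and the coefficient of $n$ is only
polynomial in the inverse distance from $\chi$. For matroids both the ratio and
the order in $n$ are best possible: the former by~\cite{CGLSZ26}, and the latter
because no constant ratio is possible with $o(n)$ queries when $k$ is
constant~\cite{LFKK22}.

Like~\cite{AD26,AL26,CGLSZ26,PA24}, we combine an affine comparison inequality
with online linear optimization. From~\cite{CGLSZ26} we take the derivation of
such an inequality by duality, the rounding of large coordinates to a grid, the
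joint scaling of small coordinates, and the omission of an intermediate range.
Marginals along a chain sorted by the current solution are used
in~\cite{AD26}. Logarithmic barriers and sums of regularizers are standard in
bandit optimization~\cite{AHR08,BCL18,WL18}.

We add two ingredients. The first is a search procedure that reads single
coordinates of the ascent direction and learns how often to read each of them.
It ignores a coordinate whenever that coordinate is unexpectedly large. Ignored
coordinates may carry most of the ascent direction, but each element is ignored
only rarely, so we can compensate by perturbing the optimal solution in the
analysis. The second is a version of the comparison inequality in which the
small coordinates have non-negative gains of total weight $O(\log(1/\eps))$.
Large constants then affect only the large coordinates, of which there are
$O_\eps(k)$.

\textbf{Remark.} As in the main theorem of~\cite{TMF24}, we count only queries
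to $f$. We claim no linear bound on arithmetic operations or on independence
queries. Our algorithm samples from distributions that depend only on $\eps$ and
whose existence follows from a minimax theorem. The constant in $O_\eps(k)$ is
very large, so the result is theoretical and we report no experiments.

\section{Preliminaries}

We write $s^+=\max\{s,0\}$ and $s^-=\max\{-s,0\}$. Let
$f(u\mid S)=f(S\cup\{u\})-f(S\setminus\{u\})$. This quantity is non-increasing
in $S$ and does not depend on whether $u\in S$. Let
$f^*(S)=\max_{A\subseteq S}f(A)$. For $x\in[0,1]^{\cN}$, the random set
$\mathsf{R}(x)$ contains each $u$ independently with probability $x_u$. The
multilinear extension is $F(x)=\E f(\mathsf{R}(x))$, and
$\partial_uF(x)=\E f(u\mid\mathsf{R}(x))$.

A smooth ($C^\infty$) function on a box is \emph{DR} if all its second partial
derivatives are non-positive. The function $F$ is DR. DR functions are concave
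along non-negative directions. They are closed under averaging and under
composition with affine maps whose linear part is non-negative.

Throughout, $P\subseteq[0,1]^{\cN}$ is a compact, convex and down-closed set
that contains a strictly positive vector and satisfies
\begin{equation}\label{eq:normalization}
  \|x\|_1\le k\quad\text{and}\quad F(x)\le1\qquad\text{for all }x\in P .
\end{equation}
In our application $P$ is the matroid polytope and $f$ has been rescaled. Except
in Theorem~\ref{thm:main}, we assume that $1/\eps\ge20$ is an integer.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $O$ is a set and $o'\in[0,1]^{\cN}$ is a random vector with
$\E|o'_u-\one_O(u)|\le\theta$ for all $u$, then
$\E F(o')\ge(1-2\theta)f(O)$.
\item[(ii)] If $t\ge1$ and $a\in[0,1]^{\cN}\cap tP$, then $F(a)\le t$ and
$\E f^*(\mathsf{R}(a))\le4t$.
\item[(iii)] For every set $S$ and linear order $\prec$,
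\[
 \sum_{u\in S}f(u\mid S)^+\le\sum_{u\in S}f(u\mid\{v\in S:v\prec u\})^+\le f^*(S)
 \quad\text{and}\quad \sum_{u\notin S}f(u\mid S)^-\le f(S).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The expected value of a random set is at least the Lov\'asz extension at its
marginals~\cite{Lovasz83}. Hence
$\E F(o')\ge\int_0^1f(\{u:\E o'_u\ge s\})\,ds$, and the set in the integral is
$O$ for $s\in(\theta,1-\theta)$.
(ii) Concavity gives $F(a)\le tF(a/t)\le t$. A uniformly random subset of $S$
has expected value at least $f^*(S)/4$~\cite{FMV11}, so
$\E f^*(\mathsf{R}(a))\le4F(a/2)\le4t$.
(iii) Add to $\emptyset$, in order, the elements whose term in the middle sum is
positive. For the last inequality, add to $S$ all elements with negative
marginal. In both cases use submodularity and non-negativity.
\end{proof}

We now recall the definition of $\chi$. Let $p\in(0,1)^r$ be rational. For
$v=(a,b)\in[0,1]^r\times[0,1]^r$ put
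\[
 q_t=p_ta_t+(1-p_t)b_t,\qquad
 \cL_t=(1-p_t)\partial_{a_t}-p_t\partial_{b_t},\qquad
 \Delta w=(w,w),\qquad \ve=(\one,\mathbf{0}).
\]
Note that $\cL_tq_{t'}=0$ for all $t'$, and that $\cL_t(a_{t'}-b_{t'})$ is $1$
for $t'=t$ and $0$ otherwise. A function $J(v)$ is \emph{balanced} if
$\cL_tJ(\Delta w)=0$ for all $t$ and $w$. By~\cite[Eq.~(1.1)]{CGLSZ26}, $\chi$
is the infimum of $\max_{0\le w\le p}J(\Delta w)/J(\ve)$ over all $r$, all $p$,
and all balanced polynomials $J$ with rational coefficients that are strictly
positive and have strictly negative Hessian entries on $[0,1]^{2r}$.

\begin{lemma}\label{lem:smooth}
Every smooth, non-negative, balanced DR function $J$ on $[0,1]^{2r}$ satisfies
$\max_{0\le w\le p}J(\Delta w)\ge\chi J(\ve)$.
\end{lemma}
\begin{proof}
Take rational polynomials $J_m$ converging to $J$ in $C^3$. The polynomials
$J_m(v)-\sum_t(a_t-b_t)(\cL_tJ_m)(\Delta q)$ are balanced and converge to $J$ in
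$C^2$. Add to them $\theta(2r^2-(\sum_tq_t)^2)$ for a rational $\theta>0$. For
large $m$ the result is admissible in the definition of $\chi$. Let
$m\to\infty$ and then $\theta\to0$.
\end{proof}

\section{Method}

This section describes the algorithm behind Theorem~\ref{thm:main}. It has three
steps.
\begin{enumerate}
\item \textbf{Initial estimate.} We run the algorithm of~\cite{BDKP24} to learn
the optimal value up to a constant factor, and rescale $f$ so
that~\eqref{eq:normalization} holds.
\item \textbf{Guided local search (Algorithms~\ref{alg:search}
and~\ref{alg:oracle}).} We move a fractional solution $x\in P$ according to a
random vector of gains, of which we evaluate very few coordinates.
Subsection~\ref{sec:search} treats arbitrary gains, and
Subsection~\ref{sec:guide} defines the gains that we use.
\item \textbf{Recovery and rounding (Algorithm~\ref{alg:main}).} We map $x$ to a
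random vector $X\le x$, which is then rounded. This step makes no queries.
\end{enumerate}

\subsection{Fast local search}\label{sec:search}

A \emph{gain oracle} with parameters $B_0,B_1\ge1$ and $n_1$ receives $x\in P$.
Using fresh randomness, it draws disjoint sets $N_0,N_1\subseteq\cN$ and a
bounded vector $g$ supported on $N_0\cup N_1$, such that
\[
 \E\sum_{u\in N_0}x_u|g_u|\le B_0,\qquad
 \E\sum_{u\in N_1}|g_u|\le B_1,\qquad |N_1|\le n_1 .
\]
The two sets are revealed at no cost. Reading $g_u$ for one element $u\in N_j$
is a \emph{probe of type $j$}.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{The set $P$, a gain oracle, and parameters $\eps$ and $\theta\in(0,1)$.}
Let $\alpha\gets\eps/\ln(1/\eps)$, $Q_0\gets nB_0/(\alpha\eps)$,
$Q_1\gets kB_1/\eps^2$ and $T\gets\lceil2(Q_0B_0+Q_1B_1)/\theta\rceil$.\;
Let $\Phi(x)=-\frac{\alpha}{n}\sum_u\ln x_u+\frac{\eps}{k}\|x\|_2^2$. Set
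$\rho^0_u,\rho^1_u\gets1/\theta$ for all $u$.\;
\For{$s=1$ \KwTo $T$}{
 $x^s\gets\argmax_{x\in P}\{\sum_{s'<s}\langle\hat g^{s'},x\rangle-\Phi(x)\}$.\;
 Call the gain oracle at $x^s$, and set $\hat g^s\gets\mathbf{0}$.\;
 \ForEach{$j\in\{0,1\}$ and $u\in N_j$, independently with probability
 $\rho^j_u/T$,}{
  Probe $g_u$. Let $d_u=Q_0x^s_u|g_u|$ if $j=0$, and $d_u=Q_1|g_u|$ if $j=1$.\;
  \lIf{$d_u>\rho^j_u$}{$\rho^j_u\gets\min\{2\rho^j_u,T\}$}
  \lElse{$\hat g^s_u\gets g_u/\rho^j_u$, and then
  $\rho^j_u\gets\max\{\rho^j_u/(1+\theta),1/\theta\}$}
 }
}
\Return $x^s$ for a uniformly random $s\in[T]$.
\caption{\textsc{Probing-Search}}\label{alg:search}
\end{algorithm}

Algorithm~\ref{alg:search} keeps two probing rates $\rho_u^0,\rho_u^1$ for each
element. The quantity $d_u$ is the rate that would suffice for estimating the
current gain of $u$. We say that $u\in N_j$ \emph{overflows} in a round if $d_u$
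exceeds the value of $\rho^j_u$ at the start of the round, whether or not $u$ is
probed. The gain of such an element is ignored. If the overflow is noticed, the
rate doubles.

\begin{theorem}\label{thm:search}
Let $x$ be the output of Algorithm~\ref{alg:search}. Let $g$ be the gain vector
and $V$ the set of overflowing elements in the round from which $x$ is taken.
\begin{enumerate}
\item[(a)] For every $u\in\cN$, $\Pr[u\in V]\le10\theta$.
\item[(b)] For every $o\in P$, the vector $o^*=(1-\eps)o+\eps x^1$ satisfies
$\E\sum_{u\notin V}g_u(o^*_u-x_u)\le4\eps$.
\item[(c)] The expected number of probes is at most $2(Q_0B_0+n)/\theta$ for
type $0$, and at most $2(Q_1B_1+n_1)/\theta$ for type $1$.
\end{enumerate}
\end{theorem}

The proof appears in Appendix~\ref{app:search}. Notice that $x^1$, and hence
$o^*$, is not random.

\subsection{Guiding the search}\label{sec:guide}

Our gains come from an inequality for functions $G(y,z,v)$ of boundedly many
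variables. In the application, $y$ scales the elements of the optimum on which
$x$ is small, $z$ scales the small coordinates of $x$, and $v$ describes the
large coordinates. Let
\[
 W=1+2\ln(1+1/\eps)\qquad\text{and}\qquad p_t=(1-\eps)^t .
\]
The next theorem is a variant of the comparison in~\cite{CGLSZ26}. We derive it
from the definition of $\chi$ in Appendix~\ref{app:comparison}, because we need
the bounds on $\lambda$ and $\omega$, which do not depend on $r$.

\begin{theorem}\label{thm:comparison}
Let $r\ge1$ and $\delta=p_r$. There exist numbers $C\ge1/\delta$, $W_1\ge1$ and
$\omega\ge\lambda\ge0$, and distributions
\[
 \mu\text{ on }[0,1]\times\textstyle\prod_{t\le r}[0,p_t],\qquad
 \mu_0\text{ on }\Omega=[\eps,C/2]\times[\eps\delta,1-\eps\delta]^r,\qquad
 \mu_1\text{ on }\Omega\times[r]\times\{\pm1\},
\]
depending only on $\eps$ and $r$, such that $\omega\,\E_{\mu_0}[1+1/z]\le W$ and
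the following holds. Let $G(y,z,v)$ be a smooth DR function on
$[0,1]\times[0,C]\times[0,1]^{2r}$ with $0\le G\le8(1+z)/\delta$. Write
$G_0=G(0,\cdot,\cdot)$ and $D=G(1,\cdot,\cdot)-G_0$. Then
\begin{equation}\label{eq:comparison}
\begin{split}
 (1-8\eps)\chi\,G(1,0,\ve)\le{}&\E_{(z,w)\sim\mu}G_0(z,\Delta w)
 +W_1\,\E_{(z,w,t,\varsigma)\sim\mu_1}[\varsigma\,\cL_tG_0(z,\Delta w)]\\
 &+\omega\,\E_{(z,w)\sim\mu_0}[(D-\partial_zG_0)(z,\Delta w)]
 -\lambda D(C,\one)+5\eps .
\end{split}
\end{equation}
\end{theorem}

We use the theorem at $1/\eps$ \emph{scales}. Let $r_1=1$. Given $r_i$, let
$\delta_i=p_{r_i}$, let $C_i$ be the corresponding value of $C$, and choose
$r_{i+1}$ so large that
\begin{equation}\label{eq:scales}
 C_i\,\delta_{i+1}\le\eps/W .
\end{equation}
The intervals $[\delta_{i+1},\delta_i)$ are pairwise disjoint. Once a scale $i$
is chosen, the symbols $r,\delta,C,W_1,\omega,\lambda,\mu,\mu_0,\mu_1$ refer to
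this scale. Given $x\in P$, we then let
\[
 N_0=\{u:x_u<\delta_{i+1}\},\qquad N_1=\{u:x_u\ge\delta_i\},\qquad
 t(u)=\min\{t\ge1:p_t\le x_u\}\ \text{ for }u\in N_1 .
\]
Thus $(1-\eps)x_u\le p_{t(u)}\le x_u$. Let $\prec$ order $N_0$ by non-increasing
$x_u$, with ties broken in a fixed way. Finally, let $B_1$ be the maximum of
$16W_1C^2/\eps$ over the scales $i\le1/\eps$, and let
$M=\lceil B_1^2/\eps^2\rceil$.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{A vector $x\in P$.}
Choose a uniformly random scale $i\in[1/\eps]$. This determines $N_0$ and
$N_1$.\;
Let $A$ contain each $u\in N_0$ independently with probability $Cx_u$, and let
$U=N_1\cup A$.\;
Let $R(z,w)$ denote a random subset of $U$ that contains, independently, each
$u\in A$ with probability $z/C$ and each $u\in N_1$ with probability
$w_{t(u)}$.\;
Draw $(z,w)\sim\mu_0$ and $R\sim R(z,w)$.\;
For $l=1,\dots,M$, independently draw $(z^l,w^l,t^l,\varsigma^l)\sim\mu_1$ and
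$R^l\sim R(z^l,w^l)$.\;
For $u\in N_0$ define $c_u=f(u\mid U\cup\{v\in N_0:v\prec u\})$ and
$g_u=\omega f(u\mid R)^+-\lambda c_u$.\;
For $u\in N_1$ define
$g_u=\frac{W_1p_{t(u)}}{Mx_u}\sum_{l:\,t^l=t(u)}\varsigma^lf(u\mid R^l)$.\;
\caption{\textsc{Gain-Oracle}}\label{alg:oracle}
\end{algorithm}

Algorithm~\ref{alg:oracle} queries $f$ only when a coordinate is probed. A probe
of type $0$ costs four queries, and a probe of type $1$ costs at most $2M$. All
its random sets share one sample $A$. Given $A$, no element of $U$ is rarely
present or rarely absent, and this is why $M$ samples suffice in the next lemma.
The proof is in Appendix~\ref{app:oracle}.

\begin{lemma}\label{lem:oracle}
Fix $x\in P$ and condition on the scale $i$. For $u\in N_1$ let
$\bar g_u=\E[g_u\mid A]$.
\begin{enumerate}
\item[(a)] We have $g_u\ge0$ for all $u\in N_0$, and
\[
 \E\sum_{u\in N_0}x_ug_u\le\omega\,\E\sum_{u\in N_0}x_uf(u\mid R)+4\eps\le W+1 .
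\]
\item[(b)] We have $\E\sum_{u\in N_1}|g_u|\le B_1$ and
$\E\sum_{u\in N_1}|g_u-\bar g_u|\le\eps$.
\end{enumerate}
In particular, Algorithm~\ref{alg:oracle} is a gain oracle with parameters
$B_0=W+1$, $B_1$ and $n_1=k/\delta_{1/\eps}$.
\end{lemma}

\subsection{\texorpdfstring{$(\chi-\eps)$}{(chi-eps)}-Approximation guarantee}

\begin{algorithm}[t]
\DontPrintSemicolon
Let $x$ be the output of Algorithm~\ref{alg:search}, run with
Algorithm~\ref{alg:oracle} and $\theta=\eps^2/(10W)$.\;
Choose a uniformly random scale $i\in[1/\eps]$, and draw $(z,w)\sim\mu$.\;
\Return the vector $X$ with $X_u=zx_u$ on $N_0$, $X_u=w_{t(u)}$ on $N_1$, and
$X_u=0$ elsewhere.
\caption{Computing the fractional solution}\label{alg:main}
\end{algorithm}

We can now state the main result.

\begin{theorem}[Approximation guarantee]\label{thm:main}
For every $\eps\in(0,1/2)$ there is a randomized algorithm with the following
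guarantee. Its input is a non-negative submodular function $f$ on $n$ elements
and a matroid of rank $k$, for example the constraint $|S|\le k$. It returns an
independent set $S$ with $\E f(S)\ge(\chi-\eps)f(O)$, where $O$ is an optimal
independent set. Its expected number of queries to $f$ is
\[
 O\bigl(n\,\eps^{-4}\log^4(1/\eps)\bigr)+O_\eps(k).
\]
\end{theorem}

Aborting a run that exceeds $1/\eps$ times this bound loses at most
$\eps f(O)$, by Markov's inequality. In particular, there is a
$0.464$-approximation algorithm that makes $O(n)$ queries on every run.

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:almost} below and two known
results. First, a point $X$ of the matroid polytope can be rounded, without
querying $f$, to an independent set of expected value at least
$F(X)$~\cite{CVZ10,Vondrak13}. Second, there is a deterministic algorithm that
makes $O(n)$ queries and finds an independent set of value at least $c_0f(O)$,
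where $c_0>0$ is an absolute constant~\cite{BDKP24}.

Delete the loops of the matroid and run the latter algorithm. If no element
remains, or if the set found has value zero, this set is optimal. Otherwise we
rescale $f$ so that $c_0\le f(O)\le1$. The matroid polytope $P$ then
satisfies~\eqref{eq:normalization}, by the rounding result. We apply
Lemma~\ref{lem:almost} with accuracy $1/\lceil35/(c_0\eps)\rceil$ and round its
output. It remains to prove the lemma, which uses no property of matroids.

\begin{lemma}\label{lem:almost}
Algorithm~\ref{alg:main} returns $X\in P$ such that
$\E F(X)\ge\chi f(O)-35\eps$ for every set $O$ with $\one_O\in P$. Its expected
number of queries is $O(n\eps^{-4}\log^4(1/\eps))+O_\eps(k)$.
\end{lemma}

\begin{proof}
Since $X\le x$, we have $X\in P$. By Theorem~\ref{thm:search}(c), the expected
number of probes of type $0$ is $O(nW^3\ln(1/\eps)/\eps^4)$, and each costs four
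queries. The expected number of probes of type $1$ is $O_\eps(k)$, and each
costs $O_\eps(1)$ queries. This proves the query bound.

Consider the random round from which $x$ is taken. Let $i,A,U,R,g,V$ be the
objects of this round, and let $o^*=(1-\eps)\one_O+\eps x^1$. Let $\cF$ consist
of the index of the round, everything that happened before it, and $i$ and $A$.
For $u\in N_0$, the value $c_u$ is determined by $\cF$, and the event $u\in V$
is determined by $\cF$ and $R$. Put $Z_u=\Pr[u\in V\mid\cF]$.

\paragraph{Perturbing the optimum.} Define the random vector
\[
 o'_u=\begin{cases}
 p_{t(u)}\,o^*_u/x_u & \text{if } u\in N_1\setminus V,\\
 p_{t(u)} & \text{if } u\in N_1\cap V,\\
 (1-\eps)(1-Z_u) & \text{if } u\in O_0:=\{v\in(O\cap N_0)\setminus A:Z_v\le\eps/W\},\\
 0 & \text{otherwise.}
 \end{cases}
\]
Fix $u$. Each of the four events $u\notin N_0\cup N_1$, $u\in A$, $u\in V$ and
$Z_u>\eps/W$ has probability at most $\eps$. For the first, this holds because
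$i$ is independent of $x$ and the intervals $[\delta_{i+1},\delta_i)$ are
disjoint. For the second it follows from~\eqref{eq:scales}. For the last two it
follows from $\E Z_u=\Pr[u\in V]\le\eps^2/W$, which is
Theorem~\ref{thm:search}(a). When none of the events occurs,
$|o'_u-\one_O(u)|\le2\eps$. Hence $\E|o'_u-\one_O(u)|\le6\eps$, and
Lemma~\ref{lem:basic}(i) gives
\begin{equation}\label{eq:perturbed}
 \E F(o')\ge(1-12\eps)f(O).
\end{equation}

Let $\widehat G(y,z,a,b)$ be the value of $F$ at the vector whose coordinate $u$
is
\[
 y\,o'_u\ \text{ on }N_0\setminus A,\qquad z/C\ \text{ on }A,\qquad
 o'_ua_{t(u)}+(1-o'_u)b_{t(u)}\ \text{ on }N_1,
\]
and zero elsewhere. Then $\E[\widehat G\mid i]$ is a non-negative DR polynomial.
Let $A'$ keep each element of $A$ independently with probability $z/C$. The
random set in the definition of $\widehat G$ can be coupled to lie inside
$O\cup N_1\cup A'$. Given $x$ and $i$, the latter set has independent elements
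with marginals at most $\one_O+(1/\delta+z)x$. Lemma~\ref{lem:basic}(ii) thus
yields $\E[\widehat G\mid i]\le4(1+1/\delta+z)\le8(1+z)/\delta$.

We may therefore apply~\eqref{eq:comparison} to $\E[\widehat G\mid i]$ and
average over $i$. By linearity, \eqref{eq:comparison} holds in expectation for
$\widehat G$. We bound its terms in turn, writing $\widehat G_0$ and
$\widehat D$ as in Theorem~\ref{thm:comparison}. On the left,
$\widehat G(1,0,\ve)=F(o')$. On the right,
$\widehat G_0(z,\Delta w)=\E[f(R(z,w))\mid\cF]$, so averaging over $A$ shows
that the first term has expectation $\E F(X)$.

\paragraph{Handling the large coordinates.} By the chain rule,
\[
 \cL_t\widehat G_0(z,\Delta w)
 =\sum_{u\in N_1:\,t(u)=t}(o'_u-p_t)\,\E[f(u\mid R(z,w))\mid\cF].
\]
The factor $o'_u-p_t$ is zero for $u\in V$, and is $(p_t/x_u)(o^*_u-x_u)$
otherwise. So the term involving $\mu_1$ equals
$\sum_{u\in N_1\setminus V}\bar g_u(o^*_u-x_u)$. By Lemma~\ref{lem:oracle}(b),
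its expectation is at most
\begin{equation}\label{eq:large}
 \E\sum_{u\in N_1\setminus V}g_u(o^*_u-x_u)+\eps .
\end{equation}

\paragraph{Handling the small coordinates.} Condition on $\cF$. Let $O'$ contain
each $u\in O_0$ with probability $o'_u$, independently of the other elements and
of $R$. Then
$\E_{\mu_0}\widehat D(z,\Delta w)=\E[f(R\cup O')-f(R)\mid\cF]$. Adding the
elements of $O'$ in the order $\prec$ and using submodularity gives
\[
 f(R\cup O')-f(R)\le\sum_{u\in O'\setminus V}f(u\mid R)^+
 +\sum_{u\in O'\cap V}f(u\mid\{v\in O':v\prec u\})^+ .
\]
The set $V\cap N_0$ is independent of $O'$, and $Z_u\le\eps/W$ on $O_0$. By
Lemma~\ref{lem:basic}(iii), the last sum therefore has expectation at most
$(\eps/W)f^*(O)\le\eps/W$. Since $\omega\le W$ and $o'_u\le1-\eps$ on $O_0$,
\[
 \omega\,\E_{\mu_0}\widehat D(z,\Delta w)
 \le(1-\eps)\,\E\Bigl[\sum_{u\in O_0\setminus V}\omega f(u\mid R)^+\Bigm|\cF\Bigr]+\eps .
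\]
Submodularity also gives
\[
 \widehat D(C,\one)=\E[f(U\cup O')-f(U)\mid\cF]\ge\sum_{u\in O_0}o'_uc_u
 =(1-\eps)\,\E\Bigl[\sum_{u\in O_0\setminus V}c_u\Bigm|\cF\Bigr].
\]
We combine the two bounds and remove the conditioning. As $g\ge0$ on $N_0$ and
$o^*\ge(1-\eps)\one_O$,
\begin{equation}\label{eq:small1}
 \E\bigl[\omega\,\E_{\mu_0}\widehat D(z,\Delta w)-\lambda\widehat D(C,\one)\bigr]
 \le\E\sum_{u\in N_0\setminus V}g_uo^*_u+\eps .
\end{equation}
Finally, given $x$ and $i$, the marginal $f(u\mid R)$ is independent of the
event $u\in A$, whose probability is $Cx_u$. By Lemma~\ref{lem:oracle}(a),
\begin{equation}\label{eq:small2}
\begin{split}
 \E\bigl[\omega\,\E_{\mu_0}\partial_z\widehat G_0(z,\Delta w)\bigr]
 &=\E\Bigl[\frac{\omega}{C}\sum_{u\in A}f(u\mid R)\Bigr]
 =\E\Bigl[\omega\sum_{u\in N_0}x_uf(u\mid R)\Bigr]\\
 &\ge\E\sum_{u\in N_0\setminus V}g_ux_u-4\eps .
\end{split}
\end{equation}

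Substituting \eqref{eq:perturbed}--\eqref{eq:small2} into~\eqref{eq:comparison}
and applying Theorem~\ref{thm:search}(b), we obtain
\[
 (1-8\eps)(1-12\eps)\chi f(O)
 \le\E F(X)+\E\sum_{u\notin V}g_u(o^*_u-x_u)+11\eps\le\E F(X)+15\eps .
\]
The lemma follows because $\chi f(O)\le1$.
\end{proof}

\section{Conclusion}

For non-monotone submodular maximization over matroids, linearly many queries
give the same approximation ratio as polynomially many, up to an arbitrarily
small loss. We leave two questions open. The first is whether the coefficient of
$k$ can also be made polynomial in $1/\eps$. The second is whether a
deterministic algorithm can reach $\chi-\eps$ with $O_\eps(n)$ queries; the
deterministic algorithm of~\cite{CGLSZ26} uses $n^{O_\eps(1)}$.

\appendix
\section{Proofs of the technical theorems and lemmata}

\subsection{Proof of Theorem~\ref{thm:search}}\label{app:search}

\paragraph{Part (a).} Fix $u$ and $j$, and write $\rho=\rho_u^j$. Consider a
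round with $u\in N_j$, and take the expectation over the decision to probe $u$.
If $u$ overflows and $\rho\le T/2$, the expected change of $1/\rho$ is
$-\frac{\rho}{T}\cdot\frac1{2\rho}=-\frac1{2T}$. In every other case it is at
most $\frac{\rho}{T}\cdot\frac{\theta}{\rho}=\frac{\theta}{T}$. The quantity
$1/\rho$ starts at $\theta$ and stays positive. So the expected number of rounds
of the first kind is at most $4\theta T$.

An overflow with $\rho>T/2$ requires $d_u>T/2$. By Markov's inequality, this has
probability at most $2Q_jB_j/T\le\theta$ in every round. Summing over the two
values of $j$ gives $\Pr[u\in V]\le10\theta$.

\paragraph{Part (b).} Let
$\Psi_s(x)=\sum_{s'<s}\langle\hat g^{s'},x\rangle-\Phi(x)$, and let $x^{T+1}$
maximize $\Psi_{T+1}$ on $P$. The Bregman divergence of $\Phi$ is
\[
 \mathcal{D}(y,x)=\sum_u\Bigl[\frac{\alpha}{n}
 \Bigl(\frac{y_u}{x_u}-1-\ln\frac{y_u}{x_u}\Bigr)+\frac{\eps}{k}(y_u-x_u)^2\Bigr].
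\]
First-order optimality of $x^s$ gives
$\Psi_s(y)\le\Psi_s(x^s)-\mathcal{D}(y,x^s)$ for $y\in P$. We take $y=x^{s+1}$,
sum over $s$, and use $\Psi_{T+1}(o^*)\le\Psi_{T+1}(x^{T+1})$. This yields the
usual bound
\[
 \sum_s\langle\hat g^s,o^*-x^s\rangle\le\Phi(o^*)-\Phi(x^1)
 +\sum_s\bigl[\langle\hat g^s,x^{s+1}-x^s\rangle-\mathcal{D}(x^{s+1},x^s)\bigr].
\]
Since $o^*\ge\eps x^1$ and $\|o^*\|_2^2\le k$, we have
$\Phi(o^*)-\Phi(x^1)\le\alpha\ln(1/\eps)+\eps=2\eps$.

We bound the bracket coordinate by coordinate, maximizing over $x^{s+1}_u>0$.
For $u\in N_0$ we keep only the logarithmic part of $\mathcal{D}$. Put
$h=n\hat g^s_ux^s_u/\alpha$. Overflows are ignored, so
$|\hat g^s_u|x^s_u\le1/Q_0$ and $|h|\le\eps/B_0\le1/2$. The contribution of $u$
is at most
\[
 \frac{\alpha}{n}\bigl(-h-\ln(1-h)\bigr)\le\frac{\alpha}{n}h^2
 \le\frac{\eps}{B_0}\,x^s_u|\hat g^s_u| .
\]
For $u\in N_1$ we keep only the quadratic part. Since $|\hat g^s_u|\le1/Q_1$,
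the contribution is at most
$k(\hat g^s_u)^2/(4\eps)\le(\eps/B_1)|\hat g^s_u|$.

Given the past and the draw of the oracle in round $s$, we have
$\E|\hat g^s_u|\le|g_u|/T$. Hence the brackets sum to at most $2\eps$ in
expectation. Under the same conditioning, $\E\hat g^s_u$ is zero if $u$
overflows and is $g_u/T$ otherwise. So the left side of the bound has
expectation $\E\sum_{u\notin V}g_u(o_u^*-x_u)$.

\paragraph{Part (c).} We split the probes of type $j$ into three classes.
\begin{itemize}
\item Probes that find an overflow. An overflowing element is probed with
probability $\rho^j_u/T<d_u/T$. So there are at most $Q_jB_j$ such probes in
expectation.
\item Other probes made at a rate below $2/\theta$. There are at most
$(2/\theta)\max|N_j|$ of these in expectation.
\item The remaining probes. Each decreases $\sum_u\ln\rho^j_u$ by
$\ln(1+\theta)\ge\theta\ln2$. This sum never drops below its initial value, and
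only probes of the first class increase it, each by at most $\ln2$. So this
class is at most $1/\theta$ times as large as the first.
\end{itemize}
Adding the three bounds completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

\paragraph{Part (a).} Since $R\subseteq U$, we have $c_u\le f(u\mid R)^+$. As
$\omega\ge\lambda\ge0$, it follows that $g_u\ge0$.

Write $\delta'=\delta_{i+1}$, and condition on $(z,w)$ but not on $A$. The pairs
of indicators $(\one_{u\in A},\one_{u\in R})$ are independent for different $u$,
and neither $f(u\mid R)$ nor $c_u$ depends on the pair of $u$. Both $R$ and $U$
have marginals at most $Cx$, so $\E f(R),\E f(U)\le C$ by
Lemma~\ref{lem:basic}(ii). For $u\in N_0$ we have $Cx_u\le1/2$. By
Lemma~\ref{lem:basic}(iii),
\[
 \sum_{u\in N_0}x_u\,\E f(u\mid R)^-
 \le2\delta'\,\E\sum_{u\notin R}f(u\mid R)^-\le2\delta'C .
\]
The numbers $x_u/(1-Cx_u)$ are non-increasing along $\prec$ and at most
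$2\delta'$. The sum of $c_u$ over a prefix $S$ of $N_0\setminus A$ is
$f(U\cup S)-f(U)\ge-f(U)$. Summation by parts therefore gives
\[
 \sum_{u\in N_0}x_u\,\E c_u=\E\sum_{u\in N_0\setminus A}\frac{x_u}{1-Cx_u}\,c_u
 \ge-2\delta'\,\E f(U)\ge-2\delta'C .
\]
These two bounds, together with $\lambda\le\omega\le W$ and~\eqref{eq:scales},
prove the first inequality.

For the second, let $\tilde x$ agree with $x$ on $N_0$ and vanish elsewhere, and
let $z'=\min\{z,1\}$. The marginals of $R$ are at least $z'\tilde x$. Since $F$
is DR,
\[
 \sum_{u\in N_0}x_u\,\E f(u\mid R)\le\langle\nabla F(z'\tilde x),\tilde x\rangle
 \le F(z'\tilde x)/z'\le1+1/z .
\]
Now use $\omega\,\E_{\mu_0}[1+1/z]\le W$ and $4\eps\le1$.

\paragraph{Part (b).} Condition on $A$, and let $\pi=\eps/(2C)$. For
$(z,w)\in\Omega$, every element of $U$ belongs to $R(z,w)$ with a probability in
$[2\pi,1-2\pi]$. For $u\in U$ let
\[
 m_u=\E f(u\mid\mathsf{R}(\pi\one_U))^+,\qquad
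 m'_u=\E f(u\mid\mathsf{R}((1-\pi)\one_U))^- .
\]
We can couple $R(z,w)$ so that it contains two independent copies $R',R''$ of
$\mathsf{R}(\pi\one_U)$. Then
$(f(u\mid R(z,w))^+)^2\le f(u\mid R')^+f(u\mid R'')^+$, and the right side has
expectation $m_u^2$. Likewise, we can couple $R(z,w)$ to lie inside two
independent copies of $\mathsf{R}((1-\pi)\one_U)$, which handles the negative
part. Hence $\E f(u\mid R(z,w))^2\le(m_u+m'_u)^2$.

Thus, for $u\in N_1$, the gain $g_u$ is an average of $M$ independent variables,
each of second moment at most $W_1^2(m_u+m'_u)^2$. It follows that
\[
 \E[|g_u|\mid A]\le W_1(m_u+m_u'),\qquad
 \E[|g_u-\bar g_u|\mid A]\le W_1(m_u+m_u')/\sqrt M .
\]
By Lemma~\ref{lem:basic}(iii), each of $\pi\sum_{u\in U}m_u$ and
$\pi\sum_{u\in U}m'_u$ is at most $f^*(U)$. By Lemma~\ref{lem:basic}(ii),
$\E f^*(U)\le4C$. So $\E\sum_u(m_u+m'_u)\le16C^2/\eps$, and the claim follows
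from the choice of $B_1$ and $M$.\qed

\subsection{Proof of Theorem~\ref{thm:comparison}}\label{app:comparison}

For a function $H(z,v)$, let
$\val(H)=\max\{H(z,\Delta w):0\le z\le1,\ 0\le w\le p\}$. We call $H$ balanced
if $H(z,\cdot)$ is balanced for every $z$. We first prove a version of the
theorem with maxima in place of expectations.

\begin{lemma}\label{lem:repair}
There are $C\ge1/\delta$ and $W_1\ge1$, depending only on $\eps$ and $r$, such
that every $G$ as in Theorem~\ref{thm:comparison} satisfies
\[
 (1-8\eps)\chi\,G(1,0,\ve)\le\val(G_0)+W\eta_0+W_1\eta_1+5\eps ,
\]
where $\beta=D(C,\one)^-$ and
\[
 \eta_0=\max_{(z,w)\in\Omega}
 \frac{\bigl((D+\beta-\partial_zG_0)(z,\Delta w)\bigr)^+}{1+1/z},\qquad
 \eta_1=\max_{(z,w)\in\Omega,\ t\in[r]}|\cL_tG_0(z,\Delta w)| .
\]
\end{lemma}

\begin{proof}
We turn $G$ into a balanced function with $r+1$ pairs of variables and apply
Lemma~\ref{lem:smooth}. Let $K=8/\delta$, $\sigma=\eps\delta$, $\kappa=1-3\eps$
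and $L=8K/(\eps\sigma)$. For $z\in[0,2\Lambda]$ let
\[
 \Gamma(z,v)=L\Bigl(1+2\ln\frac{1+2\Lambda}{1+z}
 +\sum_t\frac{1-q_t}{p_t(1-p_t)}\Bigr).
\]
The maximum of $\Gamma$ grows logarithmically in $\Lambda$. So we can fix
$\Lambda\ge1$, depending only on $\eps$ and $r$, with
$2\max\Gamma\le\eps\Lambda$. Set $C=4K(\Lambda+1)/\eps$.

We may assume that $\eta_0\le K$, since otherwise the claim follows from
$G(1,0,\ve)\le K$. The function $D$ is non-increasing, so $D+\beta\ge0$.
Concavity gives $\partial_zG_0\le G_0/z\le K(1+1/z)$. The definition of $\eta_0$
at the point $(\eps,\sigma\one)$ now shows that
\begin{equation}\label{eq:Dbound}
 0\le D(z,v)+\beta\le4K/\eps\qquad\text{whenever $z\ge\eps$ and $v\ge\sigma\one$.}
\end{equation}

\paragraph{Step 1: smoothing.} Let $\xi_0,\dots,\xi_r$ be independent, each with
a fixed smooth density that is supported in $[0,1]$ and bounded by $2$. For
$z\in[0,2\Lambda]$ and $v=(a,b)$, define $\tilde z$ and
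$\tilde v=(\tilde a,\tilde b)$ by
\[
 \tilde z=\eps+\kappa z+\eps(1+z)\xi_0,\qquad
 \tilde a_t=\sigma+\sigma\xi_t+\kappa a_t,\qquad
 \tilde b_t=\sigma+\sigma\xi_t+\kappa b_t .
\]
Then $\tilde z\le2\Lambda+1\le C/2$. A point $(z,\Delta w)$ is mapped to a point
$(\tilde z,\Delta\tilde w)$ with $(\tilde z,\tilde w)\in\Omega$. If $z\le1$ and
$w\le p$, then $\tilde z\le1$ and $\tilde w\le p$. Let
\[
 H_1(z,v)=\E G_0(\tilde z,\tilde v)+2\eps z
 +\eta_0\bigl(z+\kappa^{-1}\ln(1+\kappa z/\eps)\bigr),\qquad
 \bar D(z,v)=\kappa\,\E[D(\tilde z,\tilde v)+\beta].
\]
We claim that $H=H_1$ has the following properties.
\begin{enumerate}
\item[(P1)] $H$ and $H+\bar D$ are non-negative and DR, and $\bar D$ is
non-negative and non-increasing.
\item[(P2)] $\partial_zH\ge\eps$ everywhere, and $\partial_zH\ge\bar D+\eps$ at
all points $(z,\Delta w)$.
\item[(P3)] $(H+\bar D)(0,\ve)\ge(1-8\eps)G(1,0,\ve)$.
\end{enumerate}
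Property (P1) holds because $G_0+\kappa D$ is a convex combination of $G_0$ and
$G(1,\cdot,\cdot)$.

For (P2), note that $\partial\tilde z/\partial z\in[\kappa,1]$. Concavity and
non-negativity give
$\partial_zG_0(\tilde z,\tilde v)\ge-K(1+\tilde z)/(C-\tilde z)\ge-\eps$, which
yields the first inequality. At a point $(z,\Delta w)$, the definition of
$\eta_0$ gives
$\partial_zG_0(\tilde z,\tilde v)\ge D(\tilde z,\tilde v)+\beta
-\eta_0(1+1/(\eps+\kappa z))$, which yields the second.

For (P3), we have $(H_1+\bar D)(0,\ve)\ge\kappa\,\E G(1,\tilde z,\tilde v)$,
where $\tilde a\ge\kappa\one$, $\tilde b\le2\eps\one$ and $\tilde z\le2\eps$.
Start at $(0,\ve)$. By concavity and non-negativity, lowering $a$ to $\tilde a$
retains a $\kappa$ fraction of the value of $G(1,\cdot,\cdot)$, and then raising
$z$ and $b$ retains a $1-2\eps$ fraction. Finally,
$\kappa^2(1-2\eps)\ge1-8\eps$.

We also have $\val(H_1)\le\val(G_0)+W\eta_0+2\eps$, and
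\begin{equation}\label{eq:lipschitz}
 \bar D\le L,\qquad |\partial_{a_t}\bar D|,\ |\partial_{b_t}\bar D|\le L,\qquad
 |\partial_z\bar D|\le L/(1+z).
\end{equation}
Indeed, $D(\tilde z,\tilde v)$ is monotone in each $\xi_t$, so
\eqref{eq:Dbound} and the bound on the density give
$\E|\partial_{\xi_t}D(\tilde z,\tilde v)|\le8K/\eps$ for $0\le t\le r$. For
$t\ge1$ this expectation is at least
$\sigma(|\partial_{a_t}\bar D|+|\partial_{b_t}\bar D|)$, and for $t=0$ it is at
least $\eps(1+z)|\partial_z\bar D|$.

\paragraph{Step 2: restoring balance.} Let
$\iota_t(z,w)=\cL_tH_1(z,\Delta w)=\kappa\,\E\cL_tG_0(\tilde z,\Delta\tilde w)$.
This is the integral of a function bounded by $\eta_1$ against a fixed density
that is smooth in $(z,w)$. So the $C^2$ norm of $\iota_t$ is
$O_{\eps,r}(\eta_1)$. Define
\[
 H_2=H_1-\sum_t(a_t-b_t)\,\iota_t(z,q)
 +\frac{W_1\eta_1}{2}\Bigl(2-e^{-z-\sum_tq_t}\Bigr).
\]
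On the compact domain $[0,2\Lambda]\times[0,1]^{2r}$, the last parenthesis and
its $z$-derivative are strictly positive, and its Hessian entries are strictly
negative. Hence, for a large enough $W_1=W_1(\eps,r)$, the difference $H_2-H_1$
is non-negative, DR and non-decreasing in $z$. So $H_2$ satisfies (P1)--(P3). It
is balanced by construction, and $\val(H_2)\le\val(H_1)+W_1\eta_1$.

\paragraph{Step 3: removing the dependence on $y$ for large $z$.} Let $\varphi$
be smooth, convex and non-increasing, with $\varphi(0)=1$, $\varphi=0$ on
$[\Lambda,\infty)$ and $|\varphi'|\le2/\Lambda$. Put
\[
 H_3(z,v)=H_2(z,v)+\int_0^z|\varphi'(s)|\,\Gamma(s,v)\,ds,\qquad
 D_3(z,v)=\varphi(z)\bar D(z,v).
\]
We check that $H_3+yD_3$ is DR in $(y,z,v)$ for $y\in[0,1]$. Its $y$-derivative
$D_3$ is non-increasing. Its Hessian in $(z,v)$ is the sum of the matrix
$\nabla^2H_2+y\varphi\nabla^2\bar D$, which is entrywise non-positive by (P1),
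and of the additional terms
\[
 -\varphi''(\Gamma-y\bar D)+|\varphi'|(\partial_z\Gamma-2y\,\partial_z\bar D)
 \qquad\text{and}\qquad
 |\varphi'|(\partial_{v_j}\Gamma-y\,\partial_{v_j}\bar D)
\]
in the entries $(z,z)$ and $(z,v_j)$, respectively. There are no others, since
$\Gamma$ is affine in $v$. These terms are non-positive
by~\eqref{eq:lipschitz}, because $\Gamma\ge L$, $\partial_z\Gamma=-2L/(1+z)$ and
$\partial_{v_j}\Gamma\le-L$.

The pair $(H_3,D_3)$ still satisfies (P1)--(P3). The function $H_3$ is balanced,
since $\Gamma$ depends on $v$ only through $q$. By the choice of $\Lambda$,
$\val(H_3)\le\val(H_2)+\eps$.

\paragraph{Step 4: equalizing the derivatives in $y$ and $z$.} As in the lower
bound of Nemhauser and Wolsey~\cite{NW78}, we make a small amount of $y$ behave
like $z$. Let $\psi\colon[0,\infty)\to[0,2\Lambda]$ be smooth, concave and
non-decreasing, equal to the identity on $[0,\Lambda]$ and constant on
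$[2\Lambda,\infty)$. Let $h\colon\mathbb{R}\to[0,\infty)$ be smooth, with
$0\le h'\le1$ and $h(s)=s$ for $s\ge\eps$. Extend $D_3$ by zero to all
$z\ge0$, so that $D_3(\psi(z),v)=D_3(z,v)$. For $\tau>0$, $z\ge0$ and real $y$,
define
\begin{align*}
 E(z,v)&=\psi'(z)\,h\bigl((\partial_zH_3-D_3)(\psi(z),v)\bigr),\\
 H_4(y,z,v)&=H_3(\psi(z),v)+yD_3(z,v)+\tau(1-e^{-y/\tau})E(z,v).
\end{align*}
For $y\in[0,1]$, the first two terms of $H_4$ form a DR function. This follows
from Step~3 when $z\le\Lambda$. When $z\ge\Lambda$ it follows from $D_3=0$,
$\partial_zH_3\ge0$ and the concavity of $\psi$.

Since $\psi'=1$ wherever $D_3\ne0$, we have
\[
 D_3+E=\psi'(z)\cdot\bigl(D_3+h(\partial_zH_3-D_3)\bigr)(\psi(z),v).
\]The map $(d,s)\mapsto d+h(s-d)$ is non-decreasing in both arguments, so $D_3+E$
is a product of non-negative, non-increasing functions. As $E\ge0$, the
derivative $\partial_yH_4=(1-e^{-y/\tau})D_3+e^{-y/\tau}(D_3+E)$ is
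non-increasing in all variables for $y\ge0$. We conclude the following.
\begin{itemize}
\item On the compact set $\mathcal{K}=[0,1]\times[0,2\Lambda]\times[0,1]^{2r}$,
the function $H_4$ is non-negative, and its Hessian entries are at most
$O(\tau)$ as $\tau\to0$.
\item For $z\ge2\Lambda$, $H_4$ is a non-negative DR function of $v$ alone.
\item At all points $(0,z,\Delta w)$ we have $\cL_tH_4=0$ and, by (P2),
$\partial_yH_4=\partial_zH_4$.
\end{itemize}

\paragraph{Step 5: adding a pair of variables.} For a rational
$\gamma\in(0,1/(2\Lambda))$, define on $[0,1]\times[0,1/\gamma]\times[0,1]^{2r}$
the function
\[
 J(y,z,v)=H_4\bigl(y-\gamma z,(1+\gamma)z,v\bigr)
 +\eps\Bigl(2-e^{-y-z-\sum_tq_t}\Bigr).
\]
We choose first $\tau$ and then $\gamma$ so small that $J$ is non-negative and
DR on $\mathcal{K}$. These two choices may depend on $G$. For $z\ge2\Lambda$,
both summands are non-negative and DR.

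Regard $(a_0,b_0)=(y,\gamma z)\in[0,1]^2$ as an additional pair of variables,
with parameter $\gamma/(1+\gamma)$. Its operator is
$\cL_0=(\partial_y-\partial_z)/(1+\gamma)$. On the diagonal we have
$y-\gamma z=0$, so there $\cL_0J=\partial_yH_4-\partial_zH_4=0$, and $\cL_tJ=0$
for $t\ge1$. Thus $J$ is balanced.

The condition $b_0\le\gamma/(1+\gamma)$ means that $(1+\gamma)z\le1$. So the
maximum in Lemma~\ref{lem:smooth} is at most $\val(H_3)+2\eps$. By (P3),
$J(1,0,\ve)\ge(1-8\eps)G(1,0,\ve)$. Lemma~\ref{lem:smooth} now gives
\[
 (1-8\eps)\chi\,G(1,0,\ve)\le\val(H_3)+2\eps
 \le\val(G_0)+W\eta_0+W_1\eta_1+5\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Take $C$ and $W_1$ from Lemma~\ref{lem:repair}. Consider all tuples
$(\mu,\mu_1,\nu,\lambda)$ in which $\mu$ and $\mu_1$ are probability measures on
the stated domains, $\nu$ is a non-negative measure on $\Omega$ with
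$\int(1+1/z)\,d\nu\le W$, and $0\le\lambda\le\nu(\Omega)$. These tuples form a
convex set that is compact in the weak-$*$ topology. The admissible functions
$G$ also form a convex set.

Write $\nu$ for $\omega\mu_0$ in~\eqref{eq:comparison}. The right side minus the
left side is then affine in $G$, and is affine and continuous in the tuple. For
a fixed $G$, the maximum of the right side over all tuples is
$\val(G_0)+W\eta_0+W_1\eta_1+5\eps$. By Lemma~\ref{lem:repair}, this is at least
the left side. The minimax theorem for a convex set against a compact convex
set~\cite{Fan53} therefore gives a single tuple for
which~\eqref{eq:comparison} holds for all $G$. Set $\omega=\nu(\Omega)$ and
$\mu_0=\nu/\omega$, choosing $\mu_0$ arbitrarily if $\omega=0$.
\end{proof}

\end{document}
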